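# Efficient Algorithms for Semirandom Planted CSPs Below the Refutation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semirandom planted constraint satisfaction problem (CSP), the constraint hypergraph and the satisfying assignment are worst-case. Only the literal negations are random, and they follow a planting distribution $Q$. Guruswami, Hsieh, Kothari and Manohar showed that $\tilde O(n^{k/2})$ Boolean constraints of arity $k$ suffice to find a nearly satisfying assignment in polynomial time.

We lower this exponent for every predicate of arity $k\ge3$ and every fixed $Q$: already $\tilde O(n^{(k-1)/2})$ constraints suffice. The exponent drops to $\lfloor 2k/3\rfloor/2$ when $Q$ is uniform on its support, and to $\max(1,r/2)$ when $Q$ is symmetric with distribution complexity $r$. For $k=3$ we need only $O(n)$ constraints, in place of $\tilde O(n^{3/2})$. The algorithm is not told $Q$.

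The algorithm learns parities of the planted assignment in rounds, using those already learned to make the next round cheaper. A round either decodes a noisy XOR instance of reduced arity or applies a form of linearization that works on every hypergraph.

## 1 Introduction

A satisfying assignment can be very hard to approach even when it is known to exist. For satisfiable 3-SAT formulas, beating a random assignment is NP-hard [Hås01]. Approximation schemes exist for $k$-ary CSPs with $\Omega(n^k)$ constraints [AKK95], but the exponential time hypothesis rules them out at polynomially smaller densities [FLP16]. Planted models ask how much of this difficulty survives when part of the instance is random.

**Planted CSPs on random hypergraphs.** Feldman, Perkins and Vempala [FPV15, FPV18] showed that $\tilde O(n^{r/2})$ constraints suffice on a random hypergraph. Here $r\le k$, the *distribution complexity*, is the lowest positive Fourier level of the planting distribution. They also proved a matching lower bound for statistical algorithms. More recent work gives trade-offs between time and density [BHLM26], removes logarithmic factors for XOR [SH26], and allows adversarial negations [AMX26]. These results need a hypergraph that is random or expanding.

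**Planted CSPs on worst-case hypergraphs.** Guruswami, Hsieh, Kothari and Manohar [GHKM23] removed every assumption on the hypergraph. Their polynomial-time algorithm satisfies a $1-\varepsilon$ fraction of the constraints when
$$m\ \ge\ 2^{O(k)}\,n^{k/2}\log^3 n/\varepsilon^9 .$$
Up to logarithms, this is the threshold for refuting random and semirandom CSPs [AOW15, AGK21]. They also obtain a smaller exponent when the *highest* Fourier level of $Q$ is below $k$. To our knowledge, $k/2$ has remained the best general exponent for polynomial time in this model.

**Going below the threshold.** We show that no fixed planted CSP of arity at least three requires this exponent.

**Theorem 1 (Main result, informal Theorem 2).** *Fix a Boolean predicate of arity $k\ge3$ and any planting distribution for it. Given a semirandom planted instance with $m\ge\tilde O(n^{(k-1)/2})$ constraints, one can find an assignment of value $1-o(1)$ in polynomial time, with high probability.*

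**Random versus semirandom.** On a random hypergraph, this bound follows from an observation in [FPV18]. A satisfiable planting of complexity $k$ is a noiseless parity, which Gaussian elimination solves. Any other planting has a lower Fourier coefficient, and that one coefficient reveals the whole assignment.

The last step fails on a worst-case hypergraph. If the $k$ positions of a constraint use disjoint sets of variables, a coefficient on the first two positions says nothing about the others. The algorithm of [GHKM23] therefore decodes every significant coefficient, and it pays for the highest one.

**The main idea.** We decode the coefficients one after another. Once a space $V$ of parities is known on a constraint, a further parity $s$ costs only as much as the lightest vector in $s+V$. When no cheap coefficient remains, we look for a low-degree equation that holds on the support of $Q$, conditioned on the known parities. We show how to convert any such equation into a new parity on almost every constraint.

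### 1.1 The model and our results

We use the model of [GHKM23], written over $\mathbb F_2$. For $x\in\mathbb F_2^n$ and a scope $C=(i_1,\dots,i_k)\in[n]^k$, let $x_C=(x_{i_1},\dots,x_{i_k})$.

**Definition 1.1 (Semirandom planted CSP).** A *planting distribution* for $P:\mathbb F_2^k\to\{0,1\}$ is a distribution $Q$ supported on $P^{-1}(1)$. Let $\mathcal H$ be an arbitrary multiset of $m$ scopes, and let $x^*\in\mathbb F_2^n$ be arbitrary. For each $C\in\mathcal H$, independently draw a hidden *pattern* $y_C\sim Q$, and set $\ell_C=x^*_C+y_C$. The instance $\Psi$ consists of the constraints $P(x_C+\ell_C)=1$. The *value* of an assignment is the fraction of constraints it satisfies.

Throughout, $k$ is constant and $P$ is not identically $1$. "With high probability" means with probability $1-n^{-\Omega(1)}$. We write $\widehat Q(s)=\mathbb E_{y\sim Q}(-1)^{\langle s,y\rangle}$. The distribution complexity of $Q$ is the least Hamming weight $|s|$ of a nonzero $s$ with $\widehat Q(s)\ne0$.

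**Theorem 2 (Formal Theorem 1).** *Let $k\ge3$. There is a polynomial-time algorithm, whose only input is $\Psi$, with the following guarantee. Let $e$ be any one of:*

- *(a) $e=(w-1)/2$, if $P$ has a CNF of width at most $w$, where $3\le w\le k$. The choice $w=k$ is always allowed.*
- *(b) $e=\lfloor 2k/3\rfloor/2$, if $Q$ is uniform on its support.*
- *(c) $e=\max(1,r/2)$, if $Q$ is invariant under permuting coordinates and has distribution complexity $r$.*

*For every $\mathcal H$ and $x^*$, with high probability the output violates at most $C_Q\,n^e\log^4 n$ constraints, where $C_Q$ depends only on $k$ and $Q$. In particular, the output has value at least $1-\varepsilon$ whenever $m\ge C_Q\,n^e\log^4n/\varepsilon$.*

Part (c) attains the exponent of [FPV15] on every hypergraph. Part (a) cannot be improved for any monotone predicate, with $w\ge3$ its least CNF width, without a better algorithm for *random* planted $w$-SAT (Appendix A).

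**Dependence on the planting distribution.** The theorem of [GHKM23] allows $Q$ to vary with $n$. We can allow this too, with one exception. Call $Q$ *$\varepsilon$-near-parity* if it gives positive mass to both even-weight and odd-weight strings, yet is within total variation distance $\varepsilon$ of the uniform distribution on one of these two classes.

**Theorem 3 (Uniform version).** *Let $k\ge3$, and let $Q$ and $\varepsilon\in(0,1)$ depend arbitrarily on $n$. Suppose that $Q$ is not $\varepsilon$-near-parity and that*
$$m\ \ge\ C_k\,n^{(k-1)/2}\log^4n/\varepsilon^7 .$$
*Then with high probability the same algorithm outputs an assignment of value at least $1-\varepsilon$.*

A fixed $Q$ is not $\varepsilon$-near-parity once $\varepsilon$ is small. If $P$ rejects both an even string and an odd string, then no planting distribution for $P$ is $\varepsilon$-near-parity for any $\varepsilon<2^{1-k}$.

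We do not improve on [GHKM23] for plantings that approach a parity rapidly as $n$ grows. Those instances resemble $k$-XOR with polynomially small noise, whose complexity below $n^{k/2}$ is open [Ban26]. Running both algorithms keeps the earlier guarantee in that case.

**Arity three.** For $k=3$ we can also remove the logarithms. This gives a semirandom counterpart to Flaxman's algorithm for sparse random planted 3-SAT [Fla03].

**Theorem 4 (Linear density).** *Let $k=3$. There is a randomized polynomial-time algorithm that, for every $P,Q,\mathcal H,x^*$, outputs an assignment of value at least $1-\varepsilon$ with high probability whenever $m\ge C_Q\,n/\varepsilon^4$.*

**Local functions.** The exponent in Theorem 2(b) is familiar from attacks on Goldreich's function over random hypergraphs [MST06, OW14, App16]. With random negations, we obtain approximate inversion at that exponent on every hypergraph.

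**Corollary 5.** *Let $k\ge3$, and let $f:\mathbb F_2^k\to\mathbb F_2$, $\mathcal H$ and $x^*$ be arbitrary. Suppose we are given $f$, $\mathcal H$, independent uniform vectors $\ell_C$, and the bits $f(x^*_C+\ell_C)$. In polynomial time and with high probability, we can find an $x$ that reproduces all but $O_k(n^{\lfloor2k/3\rfloor/2}\log^4n)$ of these bits.*

## 2 Technical Overview

### 2.1 Reducing the arity with known parities

For any $s\in\mathbb F_2^k$ we observe
$$\langle s,\ell_C\rangle=\langle s,x^*_C\rangle+\langle s,y_C\rangle .$$
If $\widehat Q(s)\ne0$, these bits form a noisy XOR instance of arity $|s|$. The decoder of [GHKM23] discards about $n^{|s|/2}$ constraints and recovers $\langle s,x^*_C\rangle$ exactly on the rest.

Suppose, for example, that $k=3$ and that $\widehat Q(110)$ and $\widehat Q(111)$ are nonzero. Decoding the second coefficient directly costs $n^{3/2}$. Instead, we first decode $x^*_{i_1}+x^*_{i_2}$ at nearly linear cost and subtract it. What remains of the second coefficient is a noisy observation of the single variable $x^*_{i_3}$.

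The same patterns $y_C$ are reused in every round. This is harmless because the discarded constraints never depend on the patterns. Learning in stages also underlies the leap complexity of [ABM23], where the accumulated knowledge is a set of coordinates. Here it is a space of parities, since individual variables need not be identifiable.

### 2.2 Linearization on an arbitrary hypergraph

Suppose that a nonzero polynomial $g$ of degree $d$ vanishes on the support of $Q$. Each constraint then gives a degree-$d$ equation $g(x_C+\ell_C)=0$ satisfied by $x^*$. Linearization [AG11, AL16] treats each monomial as an unknown. On a worst-case hypergraph, however, a solution of the linearized system need not come from any assignment.

We use the system only to test implications. Apart from $\tilde O(n^d)$ exceptions, we show that a constraint has the following property: every equation it *could have produced* lies in the span of the equations produced by other constraints. Testing which translates of $g$ lie in this span narrows $x^*_C$ down to a smaller coset. This is linear information about $x^*$, so it can feed the next round.

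For a planting that is uniform on its support, one of the two kinds of round is always cheap. The reason is the trade-off between correlation immunity and algebraic degree [Sie84, FDF07], which is also used in [MOS04, MST06, OW14]. We apply it inside a coset determined by the known parities.

### 2.3 Organization

Section 3 records the results we cite. Section 4 defines decoding chains and reduces the CSP to decoding along a chain. Section 5 constructs cheap chains and proves Theorems 2 and 3 and Corollary 5. Section 6 gives the decoder, and Section 7 proves Theorem 4. Appendix A discusses optimality.

## 3 Preliminaries

**Notation.** For $S\subseteq[n]$, let $x(S)=\sum_{i\in S}x_i\in\mathbb F_2$. A random bit $\xi$ has *bias* $\mathbb E(-1)^\xi$. For a subspace $V\subseteq\mathbb F_2^k$, knowing $\langle v,x^*_C\rangle$ for all $v\in V$ is the same as knowing the coset $x^*_C+V^\perp$. Fourier inversion gives
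$$Q(y)=2^{-k}\sum_s\widehat Q(s)(-1)^{\langle s,y\rangle}.\tag{1}$$
Averaging $Q$ over $y+V^\perp$ keeps exactly the terms with $s\in V$. In particular, $Q$ is constant on the cosets of $V^\perp$ if $V$ contains every $s$ with $\widehat Q(s)\ne0$.

**Fact 3.1 ([GHKM23, Theorem 3], with discarded fraction $1/2$).** *Fix $a\ge2$. There are a constant $c_a$ and a polynomial-time algorithm with the following guarantee. The input is $\gamma\in(0,1]$, a hypergraph $G\subseteq\binom{[n]}a$ with $|G|\ge c_a n^{a/2}\log^3n/\gamma^4$, and bits $x^*(S)+\xi_S$ for $S\in G$. The $\xi_S$ are independent with bias $\gamma$. The algorithm discards at most $|G|/2$ edges, chosen as a function of $G$ and $\gamma$ only. With high probability it outputs $x^*(S)$ for every other edge $S$.*

The next two facts are used only in Section 7.

**Fact 3.2 (Grothendieck's inequality; see [AN06]).** *If $M$ is a real square matrix and $X\succeq0$ has unit diagonal, then $|\langle M,X\rangle|\le2\max_{u,v}u^\top Mv$, where $u,v$ range over $\pm1$ vectors.*

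**Fact 3.3 ([GW95]).** *Suppose that some assignment violates at most a $\delta$ fraction of a system of $\mathbb F_2$-linear equations, each on at most two variables. A randomized polynomial-time algorithm finds an assignment that violates an $O(\sqrt\delta)$ fraction in expectation.*

## 4 From Planted CSPs to Decoding Chains

We first describe the two ways to enlarge a known space $V\subseteq\mathbb F_2^k$ of parities.

**Definition 4.1 (Steps).** Let $K=V^\perp$.

1. A *Fourier step* is given by $s\notin V$ with $\widehat Q(s)\ne0$, together with $t\in s+V$. It leads to $V'=V+\operatorname{span}(s)$. Its *cost* is $\max(1,|t|/2)$ and its *margin* is $|\widehat Q(s)|$.

2. A *linearization step* is given by an integer $d\in[k]$ and a coset $A$ of $K$ such that $Y=A\cap\operatorname{supp}Q$ is nonempty. Let $I$ be the space of functions $\mathbb F_2^k\to\mathbb F_2$ of degree at most $d$ that vanish on $Y$. Put
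$$B=\{y\in A: g(y)=0\text{ for all }g\in I\},\qquad K'=\{u\in K:B+u=B\}.$$
The step is allowed if $B\ne A$, and it leads to $V'=(K')^\perp$. Its cost is $d$ and its margin is $\min_{y\in Y}Q(y)$.

Both steps strictly enlarge $V$. For the second, $B$ is a nonempty proper subset of $A$ and $K$ acts transitively on $A$, so $K'\ne K$.

**Definition 4.2 (Chains).** Let $V_0$ be the space of all $s$ for which $\langle s,\cdot\rangle$ is constant on $\operatorname{supp}Q$. A *chain* for $Q$ is a sequence of steps $V_0\subsetneq V_1\subsetneq\dots\subsetneq V_L$. Its cost is the largest cost of a step, and its margin is the smallest margin of a step. Both equal $1$ if $L=0$.

A pattern $y$ is *safe* for the chain if $y+V_L^\perp\subseteq P^{-1}(1)$. The chain is *complete* if every pattern in $\operatorname{supp}Q$ is safe.

The following lemma is proved in Section 6.

**Lemma 4.3 (Decoding along a chain).** *Given $\Psi$, $Q$, and a chain of cost $e$ and margin $\gamma$ ending at $V$, there is an algorithm running in time $\operatorname{poly}(n,m,1/\gamma)$ with these properties.*

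1. *It discards $O_k(n^e\log^4n/\gamma^6)$ constraints, chosen as a function of $\mathcal H$, $Q$ and the chain.*
2. *With high probability, it outputs $x^*_C+V^\perp$ for every other constraint $C$.*

Since $Q$ is unknown, the main algorithm tries all possibilities on a fine grid.

> **Algorithm 1.**
>
> **Input:** An instance $\Psi$.
>
> **Output:** An assignment.
>
> **Operation:** Let $N=2^{k+2}mn$. For each distribution $\widetilde Q$ whose probabilities are multiples of $1/N$, and each chain for $\widetilde Q$:
> 1. Run the algorithm of Lemma 4.3.
> 2. By Gaussian elimination, look for an $x$ such that $x_C$ lies in the returned coset for every retained $C$.
>
> Return the best assignment found, or $0$ if none was found.

There are at most $(N+1)^{2^k}$ distributions, each with $O_k(1)$ chains of margin at least $1/N$. The running time is therefore polynomial.

**Lemma 4.4.** *Suppose that $Q$ has a chain of cost $e$ and margin $\gamma$. With high probability, the number of constraints violated by the output of Algorithm 1 is at most*
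$$O_k(n^e\log^4n/\gamma^6)+|\{C: y_C\text{ is not safe}\}|.$$

*Proof.* We may assume that $\gamma\ge1/m$, since otherwise the bound is trivial, and that $n\ge2^k$. Round each probability of $Q$, except one largest, up to a multiple of $1/N$. Subtract the excess from the largest one. The result $\widetilde Q$ has the same support as $Q$, and
$$\|\widetilde Q-Q\|_1\le 2^{k+1}/N=1/(2mn)\le\gamma/2 .$$
The space $V_0$ and the linearization steps depend only on the support. Each probability and each Fourier coefficient changes by at most $\gamma/2$. Hence the given chain is also a chain for $\widetilde Q$, with the same cost and with margin at least $\gamma/2$.

Suppose first that the patterns are drawn from $\widetilde Q$, and consider the iteration that uses $\widetilde Q$ and this chain. By Lemma 4.3, with high probability all returned cosets are correct. Then $x^*$ solves the linear system, so the iteration finds a solution $x$. For every retained $C$ we have $x_C+\ell_C\in y_C+V_L^\perp$. Thus $x$ satisfies $C$ if $y_C$ is safe, and the claimed bound holds.

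The laws of $(y_C)_{C\in\mathcal H}$ under $Q$ and $\widetilde Q$ are within total variation distance $m\|\widetilde Q-Q\|_1\le1/n$. So the bound also holds with high probability under $Q$. ∎

## 5 Constructing Chains of Small Cost

By Lemma 4.4, each part of Theorem 2 follows once we exhibit a complete chain of cost at most $e$. The margin of that chain is a positive number determined by $Q$. We call $|t|$ the *weight* of a Fourier step.

### 5.1 Arbitrary plantings: proof of Theorem 2(a)

Starting from $V_0$, take Fourier steps of weight at most $w-1$ for as long as possible, and let $V$ be the final space. The cost is at most $(w-1)/2$.

Fix a non-tautological clause of the CNF. Let $T\subseteq[k]$ be its set of coordinates, and let $Q_T$ be the marginal of $Q$ on $T$. We claim that every $s$ supported in $T$ with $\widehat Q(s)\ne0$ lies in $V$.

If $|s|\le w-1$, this holds because no further step is available. Otherwise $|T|=w$ and $s$ is the indicator of $T$. There are two cases.

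- Some nonzero $s'\ne s$ supported in $T$ has $\widehat Q(s')\ne0$. Then $s'\in V$, and $s+s'$ has weight at most $w-1$. If $s\notin V$, we could take another step with $t=s+s'$. Hence $s\in V$.
- There is no such $s'$. Then $Q_T(y_T)=2^{-w}\big(1+\widehat Q(s)(-1)^{\langle s,y\rangle}\big)$. This vanishes at the assignment that falsifies the clause, so $|\widehat Q(s)|=1$ and $s\in V_0$.

This proves the claim. By Fourier inversion for $Q_T$, it follows that $Q_T((y+u)_T)=Q_T(y_T)$ for all $u\in V^\perp$. So if $y\in\operatorname{supp}Q$, every element of $y+V^\perp$ satisfies the clause. This holds for each clause, and the chain is complete. ∎

### 5.2 Plantings uniform on their support: proof of Theorem 2(b)

Let $\rho=\lfloor2k/3\rfloor$. Then $\rho\ge2$ and $2(k-\rho-1)\le\rho$. We need the following known consequence of the bounds of Siegenthaler [Sie84] and Fon-Der-Flaass [FDF07]. We include the standard proof (see [O'D14, Chapter 6]).

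**Lemma 5.1.** *Let $h\le k$, and let $f:\mathbb F_2^h\to\mathbb F_2$ be nonconstant. Suppose that $(-1)^f$ has no nonzero Fourier coefficient at levels $1,\dots,\rho$. Then $\deg f\le\max(1,k-\rho-1)\le\rho/2$.*

*Proof.* Write $(-1)^f=\mu+G$, where $\mu$ is a constant and $G\ne0$ involves only characters of weight at least $\rho+1$. A product of two such characters has weight at most $2(h-\rho-1)\le\rho$. Squaring gives $2\mu G=1-\mu^2-G^2$. The two sides involve disjoint sets of characters, so $\mu=0$.

Now let $f'(y)=f(y)+\sum_iy_i$. Multiplication by the full parity character complements every character, so $(-1)^{f'}$ has real degree at most $h-\rho-1$. The same is then true of $f'$, viewed as a $\{0,1\}$-valued function on $\{0,1\}^h$. Its multilinear coefficients are integers. Reducing them modulo $2$ shows that $f'$ has $\mathbb F_2$-degree at most $h-\rho-1$, which gives the bound for $f$. ∎

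Starting from $V_0$, take steps of either kind with cost at most $\rho/2$ for as long as possible. Let $V$ be the final space, and let $K=V^\perp$. We show that $\operatorname{supp}Q$ is a union of cosets of $K$, which makes the chain complete.

Suppose instead that some coset $A=a+K$ has $\emptyset\ne Y\ne A$, where $Y=A\cap\operatorname{supp}Q$. Choose $T\subseteq[k]$ so that the projection $K\to\mathbb F_2^T$ is a bijection. The projection $A\to\mathbb F_2^T$ is then also a bijection. Define a nonconstant $f:\mathbb F_2^T\to\mathbb F_2$ by setting, for $y\in A$, $f(y_T)=1$ if and only if $y\in Y$.

Let $t\ne0$ be supported in $T$, with $|t|\le\rho$. Since $K$ projects onto $\mathbb F_2^T$, we have $t\notin V$. Expanding the indicator of $A$ in characters gives
$$\sum_{y\in A}Q(y)(-1)^{\langle t,y\rangle}=\frac1{|V|}\sum_{v\in V}(-1)^{\langle v,a\rangle}\widehat Q(t+v).$$
Every term on the right vanishes. Otherwise $s=t+v$ would give a Fourier step of cost at most $\rho/2$. Because $Q$ is uniform on its support, the left side is a nonzero multiple of the Fourier coefficient of $(-1)^f$ at $t$.

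Lemma 5.1 therefore applies. The function $g(y)=1+f(y_T)$ has degree at most $d=\max(1,k-\rho-1)\le\rho/2$. It vanishes on $Y$ but not on all of $A$. So a linearization step of cost $d$ is available, a contradiction. ∎

*Proof of Corollary 5.* Let $y_C=x^*_C+\ell_C$, and condition on all the bits $f(y_C)$. The constraints with $f(y_C)=b$ form a semirandom planted instance whose planting distribution is uniform on $f^{-1}(b)$. We may assume that $f$ is nonconstant. For each $b\in\mathbb F_2$, apply Lemma 4.3 with the chain just constructed.

With high probability, both resulting linear systems are satisfied by $x^*$. Any common solution reproduces the bit of every retained constraint. There are only finitely many functions $f$, so the margins are bounded below in terms of $k$. ∎

### 5.3 Symmetric plantings: proof of Theorem 2(c)

Suppose first that $r=k$. Since $Q$ vanishes somewhere, (1) forces $|\widehat Q(1^k)|=1$. Then $V_0$ contains the Fourier support of $Q$, and the empty chain is complete.

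Now suppose that $r<k$. By symmetry, every vector of weight $r$ has a nonzero coefficient. Fourier steps of weight $r$ thus lead to a space that contains all these vectors. Each vector of weight two is a sum of two vectors of weight $r$, so this space contains every vector of even weight.

From then on, every coset has a representative of weight at most one. Steps of weight one add the rest of the Fourier support, and the chain is then complete. ∎

### 5.4 Varying plantings: proof of Theorem 3

Let $\theta=\varepsilon/2^{k+2}$. We first show that either $V_0\ne\{0\}$, or some $s$ with $0<|s|<k$ has $|\widehat Q(s)|\ge\theta$.

Suppose that neither holds. Evaluating (1) at a zero of $Q$ gives $|\widehat Q(1^k)|\ge1-2^k\theta$. Let $U$ be the uniform distribution on the parity class that has more mass under $Q$. Then
$$\|Q-U\|_1\le\sum_s|\widehat Q(s)-\widehat U(s)|\le2^{k+1}\theta\le\varepsilon .$$
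Since $V_0=\{0\}$, both parity classes have positive mass. So $Q$ is $\varepsilon$-near-parity, contrary to assumption.

We can therefore reach a nonzero space, either at once or by one Fourier step of weight at most $k-1$ and margin at least $\theta$. Every coset of a nonzero space contains a vector other than $1^k$. So we can continue with such steps until the current space $V$ contains every $s$ with $|\widehat Q(s)|\ge\theta$. This chain has cost at most $(k-1)/2$ and margin at least $\theta$.

Let $\overline Q(y)$ be the average of $Q$ over $y+V^\perp$. By (1), $|Q-\overline Q|\le\theta$ everywhere. If $y$ is unsafe, its coset contains a zero of $Q$, and so $\overline Q(y)\le\theta$. The unsafe patterns form a union of cosets, so their total mass under $Q$ is at most $2^k\theta=\varepsilon/4$.

By a Chernoff bound, at most $\varepsilon m/2$ constraints have unsafe patterns, except with probability $e^{-\varepsilon m/12}$. For large $C_k$, the other term in Lemma 4.4 is also at most $\varepsilon m/2$. ∎

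## 6 Decoding Along a Chain

We implement the two kinds of step and then combine them. In both implementations, the discarded set must not depend on the patterns.

### 6.1 Fourier steps

We first adapt Fact 3.1 to repeated sets and give it an additive guarantee.

**Lemma 6.1.** *Fix $a\ge1$. Suppose we are given $\gamma\in(0,1]$, sets $S_C\subseteq[n]$ of size at most $a$ (repetitions allowed), and bits $x^*(S_C)+\xi_C$, where the $\xi_C$ are independent with bias $\gamma$. In polynomial time we can discard $O_a(n^{\max(1,a/2)}\log^4n/\gamma^6)$ indices, chosen as a function of the sets and $\gamma$. With high probability we recover $x^*(S_C)$ for all other indices.*

*Proof.* Let $\mu=\lceil2(a+2)\ln n/\gamma^2\rceil$. Call a set *heavy* if it occurs at least $\mu$ times, and *light* otherwise. Decode each heavy set by majority vote. By Hoeffding's inequality, each vote fails with probability at most $e^{-\gamma^2\mu/2}\le n^{-a-2}$, and there are at most $(n+1)^a$ distinct sets. The empty set needs no decoding. Discard all occurrences of light singletons, of which there are at most $n\mu$.

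For $2\le j\le a$, let $G_j$ be the hypergraph of light sets of size $j$, each labeled by the bit from its first occurrence. While $|G_j|\ge c_jn^{j/2}\log^3n/\gamma^4$, apply Fact 3.1, record the decoded values, and replace $G_j$ by its discarded part.

Each call at least halves $|G_j|$, so there are $O_a(\log n)$ calls. The sequence of hypergraphs does not depend on the noise. Each call therefore receives an input distributed as Fact 3.1 requires, and a union bound shows that all calls succeed with high probability.

Finally, discard all occurrences of the sets left in $G_j$. There are at most $\mu c_jn^{j/2}\log^3n/\gamma^4$ of these. ∎

**Lemma 6.2.** *Consider a Fourier step $V\to V'$ of cost $e$ and margin $\gamma$. Suppose we are given $x^*_C+V^\perp$ for all $C$ in a fixed collection of constraints. We can discard $O_k(n^e\log^4n/\gamma^6)$ of them, independently of the patterns, and with high probability find $x^*_C+(V')^\perp$ for the rest.*

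*Proof.* Let $(-1)^\beta$ be the sign of $\widehat Q(s)$. Since $s+t\in V$, we can compute
$$\langle s,\ell_C\rangle+\langle s+t,x^*_C\rangle+\beta=\langle t,x^*_C\rangle+\big(\langle s,y_C\rangle+\beta\big).$$
The bits in parentheses are independent with bias $\gamma$. Also $\langle t,x^*_C\rangle=x^*(S_C)$, where $S_C$ is the set of variables that occur an odd number of times in the positions of $C$ selected by $t$. Apply Lemma 6.1 with $a=|t|$, and note that $V'=V+\operatorname{span}(t)$. ∎

### 6.2 Linearization steps

**Lemma 6.3.** *Consider a linearization step $V\to V'$ of cost $d$ and margin $\gamma$. Suppose we are given $x^*_C+V^\perp$ for all $C$ in a fixed collection $\mathcal H'$ of constraints. We can discard $O_k(n^d\log n/\gamma)$ of them, independently of the patterns, and with probability at least $1-1/n$ find $x^*_C+(V')^\perp$ for the rest.*

We use the notation $K,K',A,Y,I,B$ of Definition 4.1. Let $\mathcal R$ be the space of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $d$. Its dimension $D$ is at most $(n+1)^d$. For $g\in I$ and $y\in\mathbb F_2^k$, define $g_{C,y}\in\mathcal R$ by $g_{C,y}(x)=g(x_C+y)$. Put
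$$U_C=\operatorname{span}\{g_{C,y}:g\in I,\ y\in Y\}.$$

The algorithm peels off spanning sets, in the manner of the forest decomposition of Nagamochi and Ibaraki [NI92].

> **Algorithm 2.**
>
> **Input:** The constraints in $\mathcal H'$ and their cosets $x^*_C+K$.
>
> **Output:** A discarded set, and a coset of $K'$ for every other constraint.
>
> **Operation:**
> 1. Let $J=\lceil\ln(nD)/\gamma\rceil$. For $j=1,\dots,J$, let $E_j$ be the sum of the spaces $U_C$ over the constraints not yet discarded. Greedily choose a set $\mathcal H_j$ of at most $D$ of these constraints whose spaces sum to $E_j$, and discard it.
> 2. Let $W$ be the span of the functions $g_{C,\ell_C}$, over $g\in I$ and discarded $C$ with $y_C\in A$.
> 3. For each retained $C$, call $z\in x^*_C+K$ *accepted* if $g_{C,z+y}\in W$ for all $g\in I$ and $y\in Y$. Output $z+K'$ for any accepted $z$, or fail if there is none.

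The condition $y_C\in A$ in Step 2 can be tested, since $y_C+K=\ell_C+x^*_C+K$. Everything else is linear algebra in dimension $D$. Step 1 discards at most $JD=O_k(n^d\log n/\gamma)$ constraints and does not look at the patterns. Lemma 6.3 now follows from two claims.

**Claim 6.4.** *Every accepted $z$ lies in $x^*_C+K'$.*

*Proof.* Each generator of $W$ vanishes at $x^*$. Indeed, $g_{C,\ell_C}(x^*)=g(y_C)$, and $y_C\in A$ implies $y_C\in Y$. So all of $W$ vanishes at $x^*$.

Let $z=x^*_C+u$ be accepted, with $u\in K$. Evaluating $g_{C,z+y}$ at $x^*$ gives $g(y+u)=0$ for all $g\in I$ and $y\in Y$. Translation preserves degree, so $g(\cdot+u)\in I$ for every $g\in I$.

Now let $y\in B$. Then $y+u\in A$, and $g(y+u)=0$ for every $g\in I$. Hence $B+u\subseteq B$. The two sets have the same size, so $u\in K'$. ∎

**Claim 6.5.** *With probability at least $1-1/n$, the vector $x^*_C$ is accepted for every retained $C$.*

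*Proof.* Let $W_0=\{0\}$, and let
$$W_j=\operatorname{span}\{g_{C,y_C}: g\in I,\ C\in\mathcal H_1\cup\dots\cup\mathcal H_j,\ y_C\in A\}.$$
Put $\Delta_j=\dim\big((E_j+W_j)/W_j\big)$ for $j\ge1$, and $\Delta_0=D$.

Condition on the patterns in $\mathcal H_1,\dots,\mathcal H_{j-1}$. The spaces $E_1\supseteq E_2\supseteq\cdots$ are nested, so the quotient $(E_j+W_{j-1})/W_{j-1}$ has dimension at most $\Delta_{j-1}$. Choose a basis of this quotient from among the functions $g_{C,y}$ with $C\in\mathcal H_j$, $g\in I$ and $y\in Y$.

A basis element $g_{C,y}$ lies in $W_j$ whenever $y_C=y$, which has conditional probability at least $\gamma$. Moreover, $\Delta_j$ is at most the number of basis elements outside $W_j$. Therefore $\mathbb E\Delta_j\le(1-\gamma)\mathbb E\Delta_{j-1}$, and
$$\Pr[\Delta_J>0]\le De^{-\gamma J}\le1/n .$$

If $\Delta_J=0$, then $U_C\subseteq E_J\subseteq W_J$ for every retained $C$. The substitution $x\mapsto x+x^*$ is a linear automorphism of $\mathcal R$ that sends $g_{C,y}$ to $g_{C,x^*_C+y}$. It maps $W_J$ to $W$. Hence $g_{C,x^*_C+y}\in W$ for all $g\in I$ and $y\in Y$, which says that $x^*_C$ is accepted. ∎

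### 6.3 Finishing the proof of Lemma 4.3

For $s\in V_0$, the bit $\langle s,y_C\rangle$ is a known constant. So $\ell_C$ reveals $x^*_C+V_0^\perp$ for every $C$. We then perform the at most $k$ steps of the chain by Lemmas 6.2 and 6.3, each on the constraints retained so far. The total number of discarded constraints is $O_k(n^e\log^4n/\gamma^6)$.

By induction, the collection passed to each step is a function of $\mathcal H$, $Q$ and the chain. Consider an idealized run in which every step receives the true cosets on its collection. The patterns in that collection are independent samples from $Q$, so each idealized step succeeds with high probability. By a union bound, they all do. On this event the actual run coincides with the idealized one. ∎

## 7 Arity Three at Linear Density

When every equation involves at most two variables, approximate decoding is enough. We use the SDP argument of [GHKM23, Section 2.1], with Grothendieck's inequality applied as in [GV16].

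**Lemma 7.1.** *Let $S_C\subseteq[n]$ be $m$ sets of size at most two. Let $b_C=x^*(S_C)+\xi_C$, where the $\xi_C$ are independent with bias $\gamma>0$. Suppose an adversary sees these bits and flips at most $F$ of them. A polynomial-time algorithm estimates the values $x^*(S_C)$ with $O((\sqrt{nm}+F)/\gamma)$ errors, with probability at least $1-e^{-n}$.*

*Proof.* Add a variable $x^*_0=0$, so that $x^*(S_C)=x^*_{i_C}+x^*_{j_C}$ for suitable indices. Let $b'_C$ be the bits received. Maximize $\sum_C(-1)^{b'_C}X_{i_Cj_C}$, to additive error $1$, over $X\succeq0$ with unit diagonal. Estimate $(-1)^{x^*(S_C)}$ by the sign of $X_{i_Cj_C}$.

Let $\sigma_i=(-1)^{x_i^*}$, $\zeta_C=(-1)^{\xi_C}$ and $Z_C=\sigma_{i_C}\sigma_{j_C}X_{i_Cj_C}$. Compare $X$ with the feasible matrix $\sigma\sigma^\top$. Since $0\le1-Z_C\le2$, undoing the flips gives
$$\sum_C\zeta_C(1-Z_C)\le1+4F .$$

By Hoeffding's inequality and a union bound, with probability at least $1-e^{-n}$ we have
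$$\sum_C(\zeta_C-\gamma)u_{i_C}v_{j_C}\le4\sqrt{(n+1)m}\qquad\text{for all }u,v\in\{\pm1\}^{n+1}.$$
Apply Fact 3.2 to the all-ones matrix and to $(\sigma_i\sigma_jX_{ij})_{ij}$. This gives $\big|\sum_C(\zeta_C-\gamma)(1-Z_C)\big|=O(\sqrt{nm})$. Hence
$$\gamma\sum_C(1-Z_C)=O(\sqrt{nm}+F).$$
Every wrong estimate has $Z_C\le0$, and so contributes at least $1$ to the sum. ∎

*Proof of Theorem 4.* Suppose that $\widehat Q$ vanishes at levels one and two. As in Section 5.3, $Q$ is then uniform on a parity class, and Gaussian elimination satisfies every constraint.

Otherwise, choose $s_1$ of weight one or two with $\widehat Q(s_1)\ne0$. Let $V$ be the span of the Fourier support of $Q$. Extend $s_1$ to a basis $s_1,\dots,s_L$ of $V$, using vectors from the Fourier support. Set $t_i=s_i$ if $|s_i|\le2$, and $t_i=s_i+s_1$ otherwise. The $t_i$ form a basis of $V$, and each has weight at most two.

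For $i=1,\dots,L$, form the noisy observations of $\langle t_i,x^*_C\rangle$ as in Lemma 6.2. If $t_i\ne s_i$, this requires $\langle s_1,x^*_C\rangle$. We use its estimate from the first round and regard the errors as adversarial flips. By Lemma 7.1, with high probability the $L\le3$ rounds make $O_Q(\sqrt{nm})$ errors in total.

Consider the $Lm$ equations that set each $\langle t_i,x_C\rangle$ equal to its estimate. Each involves at most two variables, and $x^*$ violates an $O_Q(\sqrt{n/m})$ fraction of them. Run the algorithm of Fact 3.3 independently $n$ times and keep the best result. By Markov's inequality, with high probability this gives an $x$ that violates an $O_Q((n/m)^{1/4})$ fraction of the equations.

If all estimates for $C$ are correct and $x$ satisfies their equations, then $x_C+\ell_C\in y_C+V^\perp\subseteq\operatorname{supp}Q$. So $x$ has value $1-O_Q((n/m)^{1/4})$, which is at least $1-\varepsilon$ for large $C_Q$.

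The algorithm needs only the vectors $s_i$ and the signs of their coefficients, or the parity class in the first case. It tries all $O(1)$ possibilities and returns the best assignment. ∎

## A Evidence That the Exponent in Theorem 2(a) Is Optimal

For $w\ge3$, define a distribution on $\mathbb F_2^w$ by
$$Q_*(y)=2^{-w}\Big(1-\frac1{w+1}\sum_{|s|\ge w-1}(-1)^{\langle s,y\rangle}\Big).$$
The $w+1$ vectors in the sum are nonzero and span $\mathbb F_2^w$. So $Q_*$ is a probability distribution whose only zero is $y=0$. It is a planting distribution for $w$-SAT with distribution complexity $w-1$. Plantings of this complexity were pointed out in [FPV18].

**Proposition A.1.** *Let $P$ be a monotone predicate whose least CNF width is $w\ge3$. There is a fixed planting distribution $Q$ for $P$ with the following property. Every planted $w$-SAT instance with planting $Q_*$ maps in linear time to a semirandom planted instance for $(P,Q)$, with $k-w$ more variables and the same number of constraints. An assignment of value $1-\varepsilon$ for the new instance has value at least $1-\varepsilon$ for the original one.*

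*Proof.* For each maximal $z\in P^{-1}(0)$, take the OR of the coordinates where $z$ is zero. These clauses form a CNF for $P$, so some maximal $z$ has at least $w$ zeros. Fixing the other coordinates to $1$ turns $P$ into the OR of those coordinates. Restriction does not increase CNF width, so $z$ has exactly $w$ zeros.

Let $Q$ be $Q_*$ on these $w$ coordinates and $1$ on the others. Pad every scope with the same $k-w$ new variables, unnegated and planted to $1$. The result has the required distribution. By monotonicity, an assignment that falsifies an original clause also falsifies the padded constraint. ∎

For constant $\varepsilon<2^{-w}$ and $m\gg n$, finding an assignment of value $1-\varepsilon$ distinguishes planted formulas from uniformly random ones. The lower bound of [FPV18] shows that efficient statistical algorithms need $\tilde\Omega(n^{(w-1)/2})$ clauses for this task under $Q_*$, in the oracle model where their upper bound holds. This is evidence rather than a proof of hardness, since that model excludes Gaussian elimination. Linearization does not appear to help either: no nonzero function of degree less than $w$ vanishes on $\operatorname{supp}Q_*$.

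When $w<k$, the distribution $Q$ above has distribution complexity one. So if random planted $w$-SAT under $Q_*$ is as hard as this evidence suggests, the symmetry assumption in Theorem 2(c) cannot be dropped.
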